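# A Short Proof of Rockafellar's Duality Theorem for Convex Problems of Lagrange

Claude

*Autonomous unpublished manuscript*

A convex problem of Lagrange with state constraints has a dual problem whose arcs are of bounded variation. Rockafellar proved that the dual minimum is attained and that the two optimal value functions are conjugate. He assumed that the closed state constraint sets have closed graphs and nonempty interiors, that the Hamiltonian is locally summable at interior points, and that some absolutely continuous arc of finite cost stays in the interior of its constraint sets. We give a short proof of his full theorem under the same hypotheses, together with the resulting characterization of optimal arcs. The problem is perturbed by a positive weight as well as by a displacement of the state. The multiplier of the weight is a scalar measure that majorizes the dual cost, so no theorem on conjugates of integral functionals is needed.

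## 1. Introduction

Fix an interval $T=[t_0,t_1]$ with $t_0<t_1$, and a *Lagrangian*

$$L:T\times R^n\times R^n\to(-\infty,+\infty].$$

We assume throughout that $L$ is measurable for the product of the Lebesgue and Borel $\sigma$-algebras, and that each $L(t,\cdot,\cdot)$ is convex, lower semicontinuous and not identically $+\infty$. The problem of Lagrange is to minimize $\int_T L(t,x,\dot x)\,dt$ over arcs with given endpoints.

The *Hamiltonian* and the *dual Lagrangian* are

$$H(t,x,p)=\sup_v\{p\cdot v-L(t,x,v)\},\qquad M(t,p,s)=\sup_x\{s\cdot x+H(t,x,p)\}.\tag{1.1}$$

The function $H$ is concave in $x$ and convex in $p$. The function $M$ has the properties assumed of $L$, and its own dual Lagrangian is $L$ [14, Theorems 11.1 and 14.50]. The state constraints are given by the convex sets

$$X(t)=\{x\mid L(t,x,v)<+\infty\text{ for some }v\},\qquad P(t)=\{p\mid M(t,p,s)<+\infty\text{ for some }s\}.$$

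Rockafellar developed this duality for absolutely continuous arcs in [2] and admitted dual arcs with jumps in [3]. In [1] he gave the symmetric theory for arcs of bounded variation. Its main result is [1, Theorem 3], which has a dual form and leads to the optimality criterion [1, Theorem 4]. These three statements are proved below as Theorems 1, 1′ and 2.

The proof in [1] displaces the state by a continuous function and obtains the measure $dp$ of a dual arc as a subgradient of the optimal value. Much of the labor lies in evaluating the cost of this arc. That step uses the conjugacy theorem for integral functionals on $L^1$, followed by the deeper one on the space of continuous functions [4, Theorem 5]. Michael's selection theorem and the theory of closed saddle functions are needed to apply the latter.

Pennanen and Perkkiö [5] treat problems of Bolza under weaker continuity assumptions, an extension we do not pursue. Their proof also rests on conjugacy theorems of this kind, taken from [6]. The later proof of the conjugacy formula in [7] uses the theorems of Michael and Lusin and results of [4].

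We avoid the evaluation by adding one more perturbation. The Lagrangian is replaced by

$$\lambda(t)\,L\Big(t,\frac{x+y(t)}{\lambda(t)},\frac{v}{\lambda(t)}\Big),$$

where $y$ and $\lambda>0$ are continuous. A subgradient at $(\lambda,y)=(1,0)$ supplies a scalar measure $\mu$ along with $dp$. Homogeneity in $\lambda$ gives the required bound on $\mu(T)$. It also gives the inequality between measures

$$d\mu\ \ge\ z\cdot dp+\big(p\cdot v-L(t,z,v)\big)\,dt\tag{1.2}$$

for every continuous $z$ and summable $v$ with $L(t,z,v)$ summable. Comparing densities in (1.2) shows that the dual cost of $p$ is at most $\mu(T)$. This argument, given in §5, replaces both conjugacy theorems, the continuous selections and the saddle function theory.

Several ingredients come from earlier work. The displacement $y$ and the use of a Lipschitz differential equation to bound the optimal value are from [1]. So is the argument of §3, and the estimates of §4 are variants of those in [1, §5]. Homogenizing an integrand by an extra variable is a classical device, applied to measures by Goffman and Serrin [8]. Passage from continuous test functions to a pointwise supremum is the theme of Bouchitté and Valadier [9]. Relation (1.2) is a Hamilton–Jacobi inequality for a function affine in the state, and such inequalities arise by convex duality in the work of Vinter and Lewis [10]. The contribution here is to use the weight as a perturbation, so that (1.2) comes directly from the subgradient.

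Besides basic measure theory, including the Riesz representation theorem, we use three standard facts. Here $\operatorname{dom}f=\{f<+\infty\}$, and ri denotes relative interior.

**(F1)** If $S\subset T\times R^k$ is measurable for the Lebesgue–Borel product, then its projection on $T$ is Lebesgue measurable. On that projection there is a measurable function whose graph lies in $S$ [11, Theorems III.22 and III.23].

**(F2)** An extended-real-valued convex function on a normed space has a continuous subgradient at any point where it is finite and locally bounded above [12, Chapter I]. On $R^k$ it suffices that the function be finite at the point and that the point lie in the relative interior of its domain [13, Theorems 7.2 and 23.4].

**(F3)** A proper convex function on $R^k$ has an affine minorant. It equals its biconjugate off the relative boundary of its domain, and everywhere if it is lower semicontinuous [13, Theorems 7.4 and 12.2].

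By (1.1), $p\in P(t)$ means that $H(t,\cdot,p)$ has an affine majorant. Thus (F3) gives

$$P(t)=\{p\mid H(t,x,p)<+\infty\text{ for all }x\}.\tag{1.3}$$

## 2. Arcs and Lagrange Functionals

Let $\mathcal C$ be the space of continuous functions $T\to R^n$, with the uniform norm $\|\cdot\|$. Let $\mathcal A$ be the subspace of absolutely continuous functions.

An *arc of bounded variation* $x\in\mathcal B$ is specified by an initial point $x(t_0)$ and an $R^n$-valued Borel measure $dx$ on $T$. Put

$$x_-(t)=x(t_0)+dx([t_0,t)),\qquad x_+(t)=x(t_0)+dx([t_0,t]),\qquad x(t_1)=x_+(t_1).$$

Jumps at $t_0$ and $t_1$ are allowed. Outside a countable set $x_-$ and $x_+$ have a common value, written $x(t)$. We regard $\mathcal A$ as a subspace of $\mathcal B$.

Bold letters denote pairs of points, such as $\mathbf x=(x_0,x_1)$. When $x$ is an arc, $\mathbf x$ is its pair of endpoints. We write

$$[\mathbf x,\mathbf p]=x_1\cdot p_1-x_0\cdot p_0 .$$

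Fubini's theorem on $T\times T$, split along the diagonal, gives for $x,p\in\mathcal B$

$$[\mathbf x,\mathbf p]=\int_T x_-\cdot dp+\int_T p_+\cdot dx.\tag{2.1}$$

The first hypothesis, assumed from now on, is:

**(S₁)** The multifunctions $t\mapsto\operatorname{cl}X(t)$ and $t\mapsto\operatorname{cl}P(t)$ have closed graphs.

Define

$$r_L(t,\xi)=\sup_{p\in P(t)}p\cdot\xi,\qquad r_M(t,\pi)=\sup_{x\in X(t)}x\cdot\pi .$$

These are the recession functions of $L$ and $M$ in the velocity variable [13, Theorem 13.3]. They are sublinear in the second argument. They are also Borel functions: by (S₁), the supremum of $p\cdot\xi$ over $\{p\in\operatorname{cl}P(t):|p|\le k\}$ is upper semicontinuous in $(t,\xi)$ for each $k$, and likewise for $X$.

Write $dx=\dot x\,dt+\xi\,d\theta$ and $dp=\dot p\,dt+\pi\,d\theta$, where $\theta$ is a finite nonnegative singular measure. Set

$$J_L(x)=\int_T L(t,x,\dot x)\,dt+\int_T r_L(t,\xi)\,d\theta,\qquad J_M(p)=\int_T M(t,p,\dot p)\,dt+\int_T r_M(t,\pi)\,d\theta .$$

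By convention, each functional is $+\infty$ unless both of its integrands have summable positive parts. The choice of $\theta$ is immaterial, by positive homogeneity. Taking the same $\theta$ for two arcs shows that the functionals are convex.

If $J_L(x)<+\infty$, then $x(t)\in X(t)$ a.e., and (S₁) yields

$$x_+(t)\in\operatorname{cl}X(t)\ \text{ for }t<t_1,\qquad x_-(t)\in\operatorname{cl}X(t)\ \text{ for }t>t_0 .\tag{2.2}$$

The same holds for $p$ and $P$ when $J_M(p)<+\infty$. The endpoints themselves need not lie in the sets

$$K_L=\operatorname{cl}X(t_0)\times\operatorname{cl}X(t_1),\qquad K_M=\operatorname{cl}P(t_0)\times\operatorname{cl}P(t_1).$$

## 3. The Basic Inequality and the Hamiltonian Condition

As in [1], arcs $x,p\in\mathcal B$ satisfy the *extended Hamiltonian condition* if:

1. For a.e. $t$, the value $H(t,x(t),p(t))$ is finite, $\dot x(t)$ is a subgradient of $H(t,x(t),\cdot)$ at $p(t)$, and $\dot p(t)$ is a subgradient of $-H(t,\cdot,p(t))$ at $x(t)$.
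2. For all $t$, $x_\pm(t)\in\operatorname{cl}X(t)$ and $p_\pm(t)\in\operatorname{cl}P(t)$.
3. For $\theta$-a.e. $t$, $\pi(t)$ is normal to $\operatorname{cl}X(t)$ at both points $x_\pm(t)$, and $\xi(t)$ is normal to $\operatorname{cl}P(t)$ at both points $p_\pm(t)$.

Given item 2, item 3 says that $r_M(t,\pi)=x_\pm\cdot\pi$ and $r_L(t,\xi)=p_\pm\cdot\xi$ hold $\theta$-a.e.

**Proposition 1.** *Assume* (S₁). *Let $J_L(x)<+\infty$ and $J_M(p)<+\infty$. If $\mathbf x\in K_L$ or $\mathbf p\in K_M$, then both costs are finite and*

$$J_L(x)+J_M(p)\ge[\mathbf x,\mathbf p].\tag{3.1}$$

*If $\mathbf x\in K_L$ and $\mathbf p\in K_M$, then equality holds exactly when $x$ and $p$ satisfy the extended Hamiltonian condition.*

**Proof.** Consider

$$\alpha=L(t,x,\dot x)+M(t,p,\dot p)-x\cdot\dot p-p\cdot\dot x$$

and

$$\begin{aligned}\sigma&=\{r_L(t,\xi)-p_+\cdot\xi\}+\{r_M(t,\pi)-x_-\cdot\pi\}\\&=\{r_L(t,\xi)-p_-\cdot\xi\}+\{r_M(t,\pi)-x_+\cdot\pi\}.\end{aligned}$$

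The two expressions agree because $x_+-x_-=\theta(\{t\})\xi$ and $p_+-p_-=\theta(\{t\})\pi$. We have $\alpha\ge0$, since

$$M(t,p,\dot p)\ \ge\ \dot p\cdot x+H(t,x,p)\ \ge\ \dot p\cdot x+p\cdot\dot x-L(t,x,\dot x).\tag{3.2}$$

If $\mathbf x\in K_L$, then by (2.2) the first expression for $\sigma$ is nonnegative for $t<t_1$, and the second for $t>t_0$. If $\mathbf p\in K_M$, the same holds with the expressions interchanged. Hence $\sigma\ge0$ on $T$.

The four integrands in $J_L(x)$ and $J_M(p)$ have summable positive parts, so these inequalities make them summable. By (2.1),

$$J_L(x)+J_M(p)-[\mathbf x,\mathbf p]=\int_T\alpha\,dt+\int_T\sigma\,d\theta\ge0 .$$

If both endpoint conditions hold, then so does item 2, and all four terms in braces are nonnegative. Thus $\sigma=0$ $\theta$-a.e. is equivalent to item 3.

Finally, $\alpha(t)=0$ means that $H$ is finite and both inequalities in (3.2) are equalities. The first equality is the condition on $\dot p$ in item 1, by (1.1). The second is the condition on $\dot x$, because $L(t,x,\cdot)$ and $H(t,x,\cdot)$ are conjugate to each other. ∎

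## 4. Consequences of the Regularity Conditions

The remaining hypotheses of [1, Theorem 3] are these.

**(S₂)** For every $t$, the sets $X(t)$ and $P(t)$ have interior points.

**(S₃)** If $\tau\in T$, $a\in\operatorname{int}X(\tau)$ and $b\in\operatorname{int}P(\tau)$, then $H(\cdot,a,b)$ is summable on some relatively open interval containing $\tau$.

**(S₄)** There is an arc $\bar x\in\mathcal A$ with $J_L(\bar x)<+\infty$ and $\bar x(t)\in\operatorname{int}X(t)$ for all $t$.

Let $E=\{\pm e_1,\dots,\pm e_n\}$ be the set of signed coordinate vectors. Write $|\cdot|_1$ and $|\cdot|_\infty$ for the sum and maximum norms on $R^n$.

**Proposition 2.** *Assume* (S₂) *and* (S₃), *and let $a\in\operatorname{int}X(\tau)$. There are a relatively open interval $I\ni\tau$, an open set $U\ni a$, a vector $b$, a number $\delta>0$ and a summable $\gamma\ge0$ on $I$ such that, for a.e. $t\in I$,*

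$$L(t,x,v)\ge b\cdot v+\delta|v|_\infty-\gamma(t)(1+|x|)\quad\text{for all }x,v,\tag{4.1}$$

$$\inf_v\{L(t,x,v)-b\cdot v\}<\gamma(t)\quad\text{for all }x\in U.\tag{4.2}$$

**Proof.** Choose $b\in\operatorname{int}P(\tau)$ and $\delta>0$ with $a+\delta E\subset\operatorname{int}X(\tau)$ and $b+\delta E\subset\operatorname{int}P(\tau)$. Let $h(t)$ be the maximum of $|H(t,a',b')|$ over $a'\in\{a\}\cup(a+\delta E)$ and $b'\in\{b\}\cup(b+\delta E)$. By (S₃), $h$ is summable on some $I$. Put $U=\{x:|x-a|_1<\delta\}$.

Suppose $h(t)<+\infty$. Each concave function $H(t,\cdot,b')$ is at least $-h(t)$ on $U$ and is finite at $a$. By (F2) it has a supergradient $s$ at $a$. Its values on $a+\delta E$ show that $\delta|s|_\infty\le2h(t)$. Hence

$$L(t,x,v)\ge b'\cdot v-H(t,x,b')\ge b'\cdot v-h(t)\big(1+2\delta^{-1}|x-a|_1\big).$$

Maximizing over $b'$ gives (4.1), with $\gamma$ a large constant multiple of $1+h$. The left side of (4.2) is $-H(t,x,b)\le h(t)$. ∎

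**Proposition 3.** *Assume* (S₁)–(S₃). *There are $\bar p\in\mathcal A$ and a summable $\rho:T\to[0,\infty)$ such that, for a.e. $t$,*

$$L(t,x,v)\ge\bar p(t)\cdot v+\dot{\bar p}(t)\cdot x-\rho(t)(1+|x|)\quad\text{for all }x,v.\tag{4.3}$$

*Moreover, $J_L>-\infty$ on $\mathcal B$.*

**Proof.** Cover $T$ by finitely many intervals $I_i$ from Proposition 2, and take a subordinate Lipschitz partition of unity $\chi_i$. Averaging (4.1) gives (4.3), with $\bar p=\sum\chi_ib_i$ and $\rho=\sum\chi_i\gamma_i+|\dot{\bar p}|$.

By (4.3) and (1.3), $\bar p(t)\in P(t)$ a.e. Then (S₁) gives $\bar p(t)\in\operatorname{cl}P(t)$ for all $t$, so $r_L(t,\xi)\ge\bar p(t)\cdot\xi$. Both integrands in $J_L$ therefore have summable minorants. ∎

Call $(z,v)$ a *test pair* if $z\in\mathcal C$, $v$ is summable and $L(t,z(t),v(t))$ is summable. No differential relation between $z$ and $v$ is imposed. By (4.3), it is enough that $L(t,z(t),v(t))$ have a summable majorant. In particular, $(\bar x,\dot{\bar x})$ is a test pair.

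**Proposition 4.** *Assume* (S₁)–(S₄). *There is an open set $Z\subset\mathcal C$ containing $\bar x$ such that every $z\in Z$ belongs to a test pair, and*

$$\operatorname{int}X(\tau)\subset\{z(\tau)\mid z\in Z\}\quad\text{for every }\tau\in T.\tag{4.4}$$

**Proof.** Let $\Omega$ be the union of the sets $I\times U$ furnished by Proposition 2 for all $(\tau,a)$. It is open in $T\times R^n$. The set $Z$ of continuous functions with graph in $\Omega$ is therefore open, and it contains $\bar x$.

Given $z\in Z$, divide $T$ into finitely many intervals, over each of which the graph of $z$ stays in a single set $I\times U$. On such an interval, (4.2) and (F1) give a measurable $v$ with $L(t,z,v)<b\cdot v+\gamma$ a.e. By (4.1), $\delta|v|_\infty\le\gamma(2+|z|)$. Thus $v$ and $L(t,z,v)$ are summable, and joining the pieces gives a test pair.

If $a\in\operatorname{int}X(\tau)$, the compact segment from $(\tau,\bar x(\tau))$ to $(\tau,a)$ lies in $\Omega$. For small $\eta>0$, the function

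$$z(t)=\bar x(t)+\big(1-|t-\tau|/\eta\big)^+\big(a-\bar x(\tau)\big)$$

therefore belongs to $Z$, and $z(\tau)=a$. ∎

## 5. Construction of the Dual Arc

**Proposition 5.** *Assume* (S₁)–(S₄). *Let $\mathbf p=(p_0,p_1)$ be such that*

$$c=\sup_{x\in\mathcal A}\{[\mathbf x,\mathbf p]-J_L(x)\}<+\infty .$$

*Then there are an arc $p\in\mathcal B$ with endpoints $p_0,p_1$ and a finite signed Borel measure $\mu$ such that $\mu(T)\le c$ and* (1.2) *holds for every test pair.*

**Proof.** For $y\in\mathcal C$ and a continuous function $\lambda:T\to(0,\infty)$, put

$$\Phi(\lambda,y)=\inf_{x\in\mathcal A}\Big\{\int_T\lambda\,L\Big(t,\frac{x+y}{\lambda},\frac{\dot x}{\lambda}\Big)dt-[\mathbf x,\mathbf p]\Big\}.$$

Put $\Phi=+\infty$ for other continuous real functions $\lambda$. Since $\lambda L(t,a/\lambda,v/\lambda)$ is jointly convex in $(\lambda,a,v)$ for $\lambda>0$, the function $\Phi$ is convex. Also $\Phi(1,0)=-c$, which is finite by (S₄).

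*Step 1: $\Phi$ is bounded above near $(1,0)$.* Proposition 4 gives $\varepsilon>0$ and test pairs $(\bar x+\varepsilon e,v_e)$ for $e\in E$. Define

$$G(t,w)=\varepsilon^{-1}\sum_{e\in E}(w\cdot e)^+\big(v_e(t)-\dot{\bar x}(t)\big).$$

This function is positively homogeneous in $w$, and is Lipschitz in $w$ with a summable constant $k(t)$.

Since $w=\sum_e(w\cdot e)^+e$, the point $(\bar x+w,\ \dot{\bar x}+G(t,w))$ is a convex combination of $(\bar x,\dot{\bar x})$ and the points $(\bar x+\varepsilon e,v_e)$ whenever $|w|_1\le\varepsilon$. Let $\beta(t)$ be the largest value of $L(t,\cdot,\cdot)$ at these $2n+1$ points. Then $\beta$ is summable, and

$$L\big(t,\bar x+w,\dot{\bar x}+G(t,w)\big)\le\beta(t)\quad\text{if }|w|_1\le\varepsilon .\tag{5.1}$$

Given $(\lambda,y)$, consider the equation

$$w(t)=g(t)+\int_{t_0}^tG(s,w(s))\,ds,\quad\text{where}\quad g(t)=y(t)-\lambda(t)\bar x(t)+\bar x(t_0)+\int_{t_0}^t\lambda\dot{\bar x}\,ds .$$

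Picard iteration from $w=0$ gives a continuous solution with $\|w\|\le\|g\|\exp\int_Tk$. The arc $x=\lambda\bar x+w-y$ is absolutely continuous, with $\dot x=\lambda\dot{\bar x}+G(t,w)$. Hence

$$\frac{x+y}{\lambda}=\bar x+\frac w\lambda,\qquad\frac{\dot x}{\lambda}=\dot{\bar x}+G\Big(t,\frac w\lambda\Big).$$

As $(\lambda,y)\to(1,0)$, we have $g\to0$, $w\to0$ and $x\to\bar x$ uniformly. So near $(1,0)$, estimate (5.1) gives $\Phi(\lambda,y)\le\int_T\lambda\beta\,dt-[\mathbf x,\mathbf p]$, and the right side is bounded.

*Step 2: the subgradient.* By (F2) and the Riesz theorem, there are a vector measure $dp$ and a signed measure $\mu$ such that

$$\Phi(\lambda,y)\ge-c+\int_Ty\cdot dp-\int_T(\lambda-1)\,d\mu\quad\text{for all }(\lambda,y).\tag{5.2}$$

Let $p$ be the arc with measure $dp$ and initial point $p_0$. Take a test pair $(z,v)$, a continuous $\lambda>0$, and any $x\in\mathcal A$ with $\dot x=\lambda v$. For $y=\lambda z-x$, inequality (5.2) implies

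$$\int_T\lambda L(t,z,v)\,dt+x(t_0)\cdot p_0-x(t_1)\cdot p_1\ \ge\ -c+\int_T(\lambda z-x)\cdot dp-\int_T(\lambda-1)\,d\mu .$$

By (2.1), $\int_Tx\cdot dp=x(t_1)\cdot p(t_1)-x(t_0)\cdot p_0-\int_T\lambda\,p\cdot v\,dt$. In terms of the finite measure

$$d\nu=d\mu-z\cdot dp-\big(p\cdot v-L(t,z,v)\big)dt,$$

we obtain

$$\int_T\lambda\,d\nu\ \ge\ \mu(T)-c+x(t_1)\cdot\big(p_1-p(t_1)\big).\tag{5.3}$$

Any constant may be added to $x$, so $p(t_1)=p_1$. Now replace $\lambda$ by $s\lambda$ with $s>0$. Letting $s\to0$ gives $\mu(T)\le c$. Letting $s\to\infty$ gives $\int_T\lambda\,d\nu\ge0$. This holds for every positive continuous $\lambda$, so $\nu\ge0$, which is (1.2). ∎

**Proposition 6.** *Assume* (S₁)–(S₄). *If $p\in\mathcal B$ and a finite signed measure $\mu$ satisfy* (1.2) *for every test pair, then $J_M(p)\le\mu(T)$.*

**Proof.** Write $dp=\dot p\,dt+\pi\,d\theta$ and $d\mu=m\,dt+\kappa\,d\theta$, with a common singular measure $\theta\ge0$. For each test pair, (1.2) splits into

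$$z\cdot\dot p+p\cdot v-L(t,z,v)\le m\quad\text{a.e.},\tag{5.4}$$

$$z\cdot\pi\le\kappa\quad\theta\text{-a.e.}\tag{5.5}$$

Choose a sequence $z_j$ dense in $Z$, and test pairs $(z_j,v_j)$. By (4.4) and (S₂),

$$X(t)\subset\operatorname{cl}\{z_j(t)\mid j\ge1\}\quad\text{for every }t.\tag{5.6}$$

Then (5.5) gives $r_M(t,\pi)\le\kappa$ $\theta$-a.e. It remains to prove that $M(t,p,\dot p)\le m$ a.e. This says that the convex set

$$W(t)=\{a\mid a\cdot\dot p(t)+p(t)\cdot u-L(t,a,u)>m(t)\text{ for some }u\}\subset X(t)$$

is empty for a.e. $t$.

For each $j$, we have $z_j(t)\notin W(t)$ a.e. Otherwise (F1) would give a measurable $u$ with $L(t,z_j,u)<z_j\cdot\dot p+p\cdot u-m$ on a set of positive measure. On a smaller set of positive measure, $u$ is bounded. Replacing $v_j$ by $u$ there would produce a test pair violating (5.4).

On the other hand, a nonempty $W(t)$ has interior points. Indeed, let $a\in W(t)$, and choose affinely independent points $a_0,\dots,a_n\in X(t)$. By convexity of $L(t,\cdot,\cdot)$, all the points $(1-s)a+sa_i$ lie in $W(t)$ for small $s>0$. They are the vertices of an $n$-simplex.

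By (5.6), a nonempty $W(t)$ must therefore contain some $z_j(t)$. Hence $W(t)$ is empty a.e., and

$$J_M(p)\le\int_Tm\,dt+\int_T\kappa\,d\theta=\mu(T).\qquad∎$$

## 6. Optimal Values and Duality

Let $f_L^{\mathcal A}(\mathbf x)$ and $f_L^{\mathcal B}(\mathbf x)$ be the infima of $J_L$ over arcs with endpoints $\mathbf x$ in $\mathcal A$ and in $\mathcal B$, respectively. Let $f_L$ equal $f_L^{\mathcal B}$ on $K_L$ and $+\infty$ elsewhere. Define $f_M^{\mathcal A}$, $f_M^{\mathcal B}$ and $f_M$ in the same way. All these functions are convex, and by (2.2)

$$f_L^{\mathcal B}\le f_L\le f_L^{\mathcal A}.\tag{6.1}$$

For a function $f$ of endpoint pairs, write

$$f^\#(\mathbf p)=\sup_{\mathbf x}\{[\mathbf x,\mathbf p]-f(\mathbf x)\}.$$

This is the ordinary conjugate of $f$ evaluated at $(-p_0,p_1)$.

**Theorem 1** (Rockafellar [1, Theorem 3]). *Assume* (S₁)–(S₄).

(a) *The functions $f_L$ and $f_L^{\mathcal A}$ agree on $\operatorname{ri}\operatorname{dom}f_L$, and*

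$$\operatorname{ri}\operatorname{dom}f_L=\operatorname{ri}\operatorname{dom}f_L^{\mathcal A}\subset\operatorname{dom}f_L^{\mathcal A}\subset\operatorname{dom}f_L .$$

(b) *For every $\mathbf p\in R^n\times R^n$, the infimum $f_M^{\mathcal B}(\mathbf p)$, possibly $+\infty$, is attained by an arc in $\mathcal B$.*

(c) *The functions $f_M^{\mathcal B}$ and $f_M$ are lower semicontinuous and nowhere $-\infty$. They satisfy*

$$f_M^{\mathcal B}=(f_L)^\#=(f_L^{\mathcal A})^\#,\tag{6.2}$$

$$f_M=(f_L^{\mathcal B})^\#,\tag{6.3}$$

*and, with the minimum attained,*

$$f_M^{\mathcal B}(\mathbf p)=\min_{\mathbf q}\{f_M(\mathbf q)+r_M(t_0,q_0-p_0)+r_M(t_1,p_1-q_1)\}.\tag{6.4}$$

**Theorem 1′** ([1, Theorem 3′]). *Assume* (S₁)–(S₃), *and suppose some $p\in\mathcal A$ has $J_M(p)<+\infty$ and $p(t)\in\operatorname{int}P(t)$ for all $t$. Then the conclusions of Theorem 1 hold with $L$ and $M$ interchanged.*

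**Proof of Theorem 1.** *Part* (b) *and formula* (6.2). By (6.1) and Proposition 1,

$$(f_L^{\mathcal A})^\#\le(f_L)^\#\le f_M^{\mathcal B}.$$

If $(f_L^{\mathcal A})^\#(\mathbf p)<+\infty$, Propositions 5 and 6 give an arc $p$ with endpoints $\mathbf p$ and $J_M(p)\le(f_L^{\mathcal A})^\#(\mathbf p)$. Otherwise every arc with these endpoints satisfies that inequality. This proves both assertions.

*Formula* (6.3). On $K_M$ we have

$$f_M=f_M^{\mathcal B}=(f_L)^\#\le(f_L^{\mathcal B})^\#\le f_M,$$

the last inequality coming from Proposition 1.

If $p_0\notin\operatorname{cl}P(t_0)$, separation gives $\xi$ with $p_0\cdot\xi>r_L(t_0,\xi)$. Let the arc $x$ start at $\bar x(t_0)-s\xi$, where $s>0$, jump at once to $\bar x(t_0)$, and then follow $\bar x$. We get

$$[\mathbf x,\mathbf p]-J_L(x)=[\bar{\mathbf x},\mathbf p]-J_L(\bar x)+s\big(p_0\cdot\xi-r_L(t_0,\xi)\big),$$

which tends to $+\infty$ with $s$. A final jump does the same when $p_1\notin\operatorname{cl}P(t_1)$. So both sides of (6.3) are $+\infty$ outside $K_M$.

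Formulas (6.2) and (6.3) show that $f_M^{\mathcal B}$ and $f_M$ are lower semicontinuous and at least $[\bar{\mathbf x},\cdot\,]-J_L(\bar x)$.

*Formula* (6.4). Let arcs $p$ and $q$ agree on $(t_0,t_1)$. Their costs differ only in the terms for the jumps at $t_0$ and $t_1$. Sublinearity of $r_M$ gives

$$J_M(p)\le J_M(q)+r_M(t_0,q_0-p_0)+r_M(t_1,p_1-q_1),$$

with equality if $\mathbf q=(p_+(t_0),p_-(t_1))$. Thus the expression in braces in (6.4) is always at least $f_M^{\mathcal B}(\mathbf p)$. If that value is $+\infty$, we are done. Otherwise choose $p$ optimal and take this particular $\mathbf q$. It belongs to $K_M$ by (2.2), so $f_M(\mathbf q)\le J_M(q)$, and equality is attained.

*Part* (a). We add a small penalty to exclude the value $-\infty$. With $\rho$ as in Proposition 3 and $\varepsilon>0$, let

$$L_\varepsilon(t,x,v)=L(t,x,v)+\varepsilon\rho(t)|x|^2 .$$

Its Hamiltonian is $H-\varepsilon\rho|x|^2$. The sets $X(t)$ are unchanged, and so are the sets $P(t)$, by (1.3). Hence $L_\varepsilon$ satisfies (S₁)–(S₄), and

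$$J_{L_\varepsilon}(x)=J_L(x)+\varepsilon\int_T\rho|x|^2dt\quad\text{on }\mathcal B.\tag{6.5}$$

In particular, $f_{L_\varepsilon}^{\mathcal A}$ has the domain $D=\operatorname{dom}f_L^{\mathcal A}$, which is nonempty. The function is proper, since integration of (4.3) gives

$$f_{L_\varepsilon}^{\mathcal A}(\mathbf x)\ge[\mathbf x,\bar{\mathbf p}]-\Big(1+\frac1{4\varepsilon}\Big)\int_T\rho\,dt .$$

By (6.2) applied to $L_\varepsilon$, the functions $f_{L_\varepsilon}$ and $f_{L_\varepsilon}^{\mathcal A}$ have the same conjugate. Therefore

$$(f_{L_\varepsilon}^{\mathcal A})^{**}\le f_{L_\varepsilon}\le f_{L_\varepsilon}^{\mathcal A},$$

and by (F3) all three agree off the relative boundary of $D$. Take the infimum over $\varepsilon>0$ and use (6.5). It follows that $f_L=f_L^{\mathcal A}$ off the relative boundary of $D$.

With (6.1), this gives $D\subset\operatorname{dom}f_L\subset\operatorname{cl}D$. Hence $\operatorname{ri}\operatorname{dom}f_L=\operatorname{ri}D$, and (a) follows. ∎

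**Proof of Theorem 1′.** Conditions (S₁) and (S₂) are symmetric in $L$ and $M$. We check (S₃) for the Hamiltonian $\tilde H$ of $M$.

By (1.1), $\tilde H(t,b,\cdot)$ is the biconjugate of $-H(t,\cdot,b)$. Let $a\in\operatorname{int}X(\tau)$ and $b\in\operatorname{int}P(\tau)$. The proof of Proposition 2 shows that $-H(t,\cdot,b)$ has a subgradient at $a$ for a.e. $t$ near $\tau$. For those $t$ we have $\tilde H(t,b,a)=-H(t,a,b)$, which is locally summable. So Theorem 1 applies to $M$. ∎

**Theorem 2** ([1, Theorem 4]). *Assume* (S₁)–(S₄). *The set $K_L\cap\operatorname{ri}\operatorname{dom}f_L^{\mathcal B}$ includes $\operatorname{ri}\operatorname{dom}f_L$. Let $x\in\mathcal B$ have its endpoint pair in $K_L\cap\operatorname{ri}\operatorname{dom}f_L^{\mathcal B}$. Then $J_L(x)=f_L^{\mathcal B}(\mathbf x)$ if and only if $x$ and some $p\in\mathcal B$ satisfy the extended Hamiltonian condition.*

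**Proof.** The convex set $\operatorname{dom}f_L^{\mathcal B}$ meets $\operatorname{int}K_L$ at $\bar{\mathbf x}$. It therefore has the same affine hull as its subset $\operatorname{dom}f_L=K_L\cap\operatorname{dom}f_L^{\mathcal B}$. This gives the inclusion.

Suppose $x$ is optimal. Then $f_L^{\mathcal B}(\mathbf x)=J_L(x)$ is finite by Proposition 3. By (F2), $f_L^{\mathcal B}$ has a subgradient $(-p_0,p_1)$ at $\mathbf x$. Formula (6.3) gives

$$f_M(\mathbf p)=[\mathbf x,\mathbf p]-J_L(x)<+\infty .$$

Thus $\mathbf p\in K_M$, and the arc $p$ from Theorem 1(b) gives equality in (3.1). Proposition 1 yields the extended Hamiltonian condition.

Conversely, suppose $x$ and $p$ satisfy the condition. Then equality holds in (3.2) a.e., so $L(t,x,\dot x)+M(t,p,\dot p)$ is summable. The first term has a summable minorant by (4.3). The second has the summable minorant $p\cdot\dot{\bar x}+\dot p\cdot\bar x-L(t,\bar x,\dot{\bar x})$. Both terms are therefore summable. The singular integrands equal $p_+\cdot\xi$ and $x_+\cdot\pi$ $\theta$-a.e., so $J_L(x)$ and $J_M(p)$ are finite.

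By item 2 of the condition, $\mathbf x\in K_L$ and $\mathbf p\in K_M$. For any $x'\in\mathcal B$ with the same endpoints as $x$ and $J_L(x')<+\infty$, Proposition 1 now gives

$$J_L(x')\ge[\mathbf x,\mathbf p]-J_M(p)=J_L(x).\qquad∎$$
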